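# Random Arithmetic Formulas of Arbitrary Shape can be Reconstructed

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gupta, Kayal and Qiao showed that a random arithmetic formula on a complete binary tree can be reconstructed from blackbox access in polynomial time. We remove the assumption that the tree is complete and binary. We consider formulas with alternating addition and multiplication gates, whose $s$ leaves are random affine forms in $n$ variables feeding into multiplication gates. The tree is chosen by an adversary and is hidden from the algorithm.

If the addition gates have polylogarithmic fanin, we reconstruct the formula in quasi-polynomial time, whatever its depth and its multiplication fanins. Polylogarithmically many variables suffice, whereas the earlier algorithm for general trees needs about $s$ variables. For bounded addition fanin, the same algorithm takes polynomial time on all trees with balanced degrees and on all trees of bounded rank. The failure probability decays exponentially in $n$, even if the coefficients take only two values. For $0/1$ coefficients, a second algorithm takes polynomial time on every tree of bounded fanin and logarithmic depth.

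## 1 Introduction

How much must we know about the tree of a random formula in order to recover the formula from its values? In the reconstruction problem we may evaluate a polynomial $f\in\mathbb F[X_1,\dots,X_n]$ at points of our choice, and we must output a small formula for it.

Gupta, Kayal and Qiao [GKQ14] solved this problem on average for *ANF formulas*. These are built from affine forms by applying the rule $f_1f_2+f_3f_4$ to a uniform depth. Suppose that the coefficients of the $s$ leaves are drawn from a finite subset $S$ of a field of characteristic zero. Their main theorem gives running time $(ns)^{O(1)}$ and failure probability $n^2s^{O(1)}/|S|$. The proof depends on the four polynomials $f_i$ having equal degrees, which fails in a general tree.

**The distribution on input instances.** A *shape* $T$ is a rooted tree of alternating $+$ and $\times$ gates in which the root is a $+$ gate, every gate has at least two children, and every leaf is a child of a $\times$ gate. The distribution $\mathcal D(T,n,S)$ labels each leaf with an affine form whose $n+1$ coefficients are independent and uniform in $S$.

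Every formula with $s$ leaves can be written as a labelled binary shape with $O(s)$ leaves: replace $g+g'$ by $g\cdot1+g'\cdot1$ and $gg'$ by $gg'+0\cdot0$.

**Two parameters of a shape.** Leaves and $+$ gates are called *nodes*. The children of a $+$ gate are its *products*, and its grandchildren are its *factors*. We write $\deg v$ for the formal degree of a node $v$.

- The *rank* of a leaf is $0$. The rank $\mathrm{rk}(v)$ of a $+$ gate is the least $b$ such that all its factors have rank at most $b$ and at most one has rank $b$. We write $\mathrm{rk}(T)$ for the rank of the root. By induction, a node of rank $b$ has at least $2^b$ leaves.
- The *overlap* $\mathrm{ov}(T)$ is the maximum, over $+$ gates $v$, of the number of $+$ gates strictly above $v$ that have a factor of degree at most $\deg v$.

An *$(s,k,h)$-shape* has $s$ leaves, addition fanin at most $k$, and $\min(\mathrm{rk}(T),\mathrm{ov}(T))\le h$. The choice $h=\lfloor\log_2s\rfloor$ is always valid.

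**Previous works.** The closest results are [GKQ14] and the equivalence test for read-once formulas of Gupta, Saha and Thankey [GST23]. The latter handles every tree in polynomial time, given an oracle for quadratic form equivalence. It needs linearly independent leaves, so for random formulas it needs $n\ge s$. Medini and Shpilka [MS21] observed that the algorithm of [GKQ14] succeeds on all ANF formulas with independent leaves.

Other average-case algorithms treat multilinear formulas [GKL11], branching programs of low width [KNS19], and models of depth three or four with large top fanin [KS19, GKS20, BGKS22]. See [KST26, Section 1.2] for a recent account. We know of no earlier algorithm for general shapes with $n\ll s$.

**Our contribution.**

**Theorem 1.** *Let $\mathbb F$ have characteristic zero and let $S\subseteq\mathbb F$ be finite. Let $k\ge2$, $h\ge1$, $r=4k(k+h)$ and $n>r$. There is a randomized algorithm with the following properties. It receives $n,s,k,h$ and blackbox access to the output $f$ of a formula drawn from $\mathcal D(T,n,S)$, where $T$ is an unknown $(s,k,h)$-shape. It returns either* `Fail` *or a formula for $f$ with at most $s$ leaves. For every such $T$, it returns a formula of shape $T$ with probability at least*
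$$1-\frac{s^{O(r^3)}}{|S|^{\lfloor n/(r+1)\rfloor}}.$$
*It makes $n\cdot s^{O(r)}$ queries and runs in time $n^{O(1)}\cdot s^{r^{O(1)}}$.*

For coefficients in $\{0,1\}$ we can remove $h$ from the exponent on shallow trees.

**Theorem 2.** *Fix $\kappa\ge2$ and let $\mathbb F=\mathbb Q$. There is a randomized algorithm which, given $n$, $\Delta$ and blackbox access, runs in time $n^{O(1)}2^{O(\Delta)}$ and has the following property. Let $T$ be any unknown shape of depth at most $\Delta$ with all fanins at most $\kappa$. For all but a $2^{O(\Delta)-\Omega(n)}$ fraction of the formulas in $\mathcal D(T,n,\{0,1\})$, the algorithm recovers the formula itself, up to the order of children, with probability at least $0.9$.*

**Remark 3.**

1. **All shapes.** For $k\le(\log s)^{O(1)}$, Theorem 1 gives quasi-polynomial time on every shape. The success probability is $1-o(1)$ for every $S$ with $|S|\ge2$, once $n$ exceeds a suitable power of $\log s$. Theorem 2 gives polynomial time when $\Delta=O(\log s)$, and needs only $n\ge C\log s$ for a constant $C$.

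2. **Polynomial time.** For constant $k$, Theorem 1 gives polynomial time on shapes of bounded rank, whose depth can be linear in $s$. It also does so on *$\beta$-balanced* shapes for constant $\beta$. In these, every factor of a $+$ gate $a$ has degree at least $(\deg a)/\beta$. Each step from a gate to one of its factors then multiplies the degree by at most $1-1/\beta$, so the overlap is at most $\beta\ln\beta$.

3. **ANF formulas.** Here $k=2$, $h=1$ and $r=24$. The running time is polynomial and the failure probability improves to $s^{O(1)}/|S|^{\lfloor n/25\rfloor}$. Exponential decay in $n$ and the extension to constant fanin were both suggested, without proof, in [GKQ14, Remark 68].

4. **Model of computation.** We count field operations, and we assume that univariate polynomials over $\mathbb F$ can be factored at polynomial cost. (The model of [GKQ14] instead allows roots of constant-degree polynomials.) The last step adjoins square roots in order to split quadratic forms. If these forms are left unsplit, the output is over $\mathbb F$. In Theorem 1 we disregard the error due to the algorithm's own coins, which can be made exponentially small.

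### 1.1 Discussion

Both theorems are worst-case in the tree and average-case in the leaves. For general shapes, Theorem 1 gives quasi-polynomial rather than polynomial time. Also, unlike [GST23], we do not allow a leaf to feed directly into an addition gate.

## 2 Basic Idea and Approach

We start from the observation of [GKQ14] that $f=f_1f_2+f_3f_4$ is singular wherever all the $f_i$ vanish. The singular locus therefore reveals the ideal generated by the $f_i$. Three difficulties arise in a general tree.

**(Q1) Unequal degrees.** We also have $f=(f_1+qf_3)f_2+f_3(f_4-qf_2)$ for every polynomial $q$. At best, the ideal determines a factor modulo the factors of smaller degree.

**(Q2) Depth.** If we recurse modulo those factors, the moduli accumulate. Each one uses up a dimension, and the number of dimensions appears in the exponent of the running time.

**(Q3) Linear moduli.** Reducing modulo an affine form erases part of every leaf. This information must be restored.

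**Tackling Q1.** We solve a more general problem, in which the input is known only on a variety cut out by other nodes. We separate factors of equal degree by their own singularities, as [GKQ14] also do.

**Tackling Q2.** All factors of a gate but one have smaller rank. Once we have formulas for them, the last factor is obtained by subtraction and division, with no new modulus. This use of rank follows Ehrenfeucht and Haussler [EH89]. In addition, a modulus can be dropped once its degree exceeds that of the current gate. At most $2kh$ moduli survive.

**Tackling Q3.** At suitable singular points the Hessian is the product of the differentials of two factors. These differentials include the erased directions, and linear algebra recovers the missing coefficients. Hessians were used for equivalence testing in [Kay11, GST23].

**Organization.** Sections 3 and 4 collect the tools. Section 5 treats formulas in $r$ variables. Section 6 reduces the general case to this one and proves Theorem 1. Section 7 proves Theorem 2 by sampling gradients modulo a small prime.

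## 3 Preliminaries

Give the leaves of $T$ distinct variables $y_1,\dots,y_s$. Let $F_u(y)$ be the polynomial computed at the node $u$, and let $F$ be the one at the root. Each $F_u$ is multilinear of degree $\deg u\le s$.

An *antichain* is a set of nodes none of which lies below another. Its members depend on disjoint sets of variables. A *selection* of a $+$ gate $v$ consists of two factors from each product of $v$. It has $2k_v$ elements, where $k_v$ is the fanin of $v$. If a selection of $v$ vanishes at a point, then so do $F_v$ and $\nabla F_v$.

**Lemma 4.** *Let $v$ be a $+$ gate with $\nabla F_v(y)=0$. Then $F_v(y)=0$. Moreover, some antichain $B$ strictly below $v$ vanishes at $y$, and $B$ either is a selection of $v$ or has at least $2k_v+2$ elements. In particular $|B|\ge4$.*

*Proof.* The products of $v$ use disjoint variables, so each has zero gradient at $y$. If two factors of a product vanish, put them into $B$. Otherwise the product has a factor $w$ such that all its other factors are nonzero. Then $\nabla F_w(y)=0$, so $w$ is a $+$ gate. By induction $F_w(y)=0$, and we put into $B$ an antichain of at least four nodes below $w$. In both cases the product vanishes. □

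We also use the DeMillo–Lipton–Schwartz–Zippel lemma. A nonzero polynomial of degree $d$ vanishes with probability at most $d/\sigma$ when its variables are independent and uniform on sets of size $\sigma$.

## 4 Explicit versions of some Algebraic Geometry tools

Varieties are taken over $\overline{\mathbb F}$.

**Theorem 5** ([GH91, GH93]; see also [Chi84]). *Given $m$ polynomials over $\mathbb F$ of degree at most $\delta$ in $N$ variables, where $\delta\ge2$, one can compute the following in time $(m\delta)^{N^{O(1)}}$: the dimension and defining equations of each $\mathbb F$-irreducible component of their zero set, and the isolated points of this set, with coordinates in explicit finite extensions of $\mathbb F$.*

By cutting with random hyperplanes, we can find a point in any nonempty zero set within the same bound. Inequations, and conditions on the rank of a matrix, can be written as equations in auxiliary variables. We call this operation *point search*.

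Point search also solves a linear system over $\mathbb F$ whose equations are indexed by the points of such a set. Maintain an affine basis of the current solution space, and search for a point whose equations fail on a basis element. Add those equations, expanded over $\mathbb F$, and repeat. Each round lowers the dimension. In particular, we can compute all polynomials of degree at most $s$ that vanish on a component.

**Lemma 6.** *Let $g_1,\dots,g_m\in\mathbb Q[\theta,x_1,\dots,x_N]$ have degree at most $\delta$, where $\delta\ge3$, $N\ge2$ and $\theta$ is a tuple of parameters. Suppose they have no common zero $x$ over $\overline{\mathbb Q(\theta)}$. Then there is a nonzero $\Gamma\in\mathbb Q[\theta]$ of degree $\delta^{O(N^2)}$ such that they have no common zero at any value of $\theta$ with $\Gamma(\theta)\neq0$.*

*Proof.* The effective Nullstellensatz [Kol88] gives $1=\sum q_ig_i$ with $\deg_x(q_ig_i)\le\delta^N$. This is a solvable linear system over $\mathbb Q(\theta)$ with $\delta^{O(N^2)}$ equations. By Cramer's rule, a nonzero minor of maximal size clears the denominators of a solution. Take this minor as $\Gamma$. □

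## 5 Low dimensional Formula Reconstruction

In this section the leaves are affine forms $\ell=(\ell_1,\dots,\ell_s)$ in $x=(x_1,\dots,x_r)$, and $f_u=F_u(\ell)$. For an antichain $A$ we use the following notation.

- $I_A$ is the ideal generated by the $f_a$ with $a\in A$, and $V_A$ is its zero set.
- $V_A^\circ\subseteq V_A$ is the set where the differentials $df_a$ are linearly independent.
- $\Lambda_A$ is the span of the forms at those leaves that belong to $A$.

For an ideal $I$, let $I[e]$ be the space of its elements of degree at most $e$. We store $I$ as a basis of $I[s]$.

A product is *quadratic* if it has exactly two factors and both are leaves. The quadratic products of a gate can only be recovered through their sum.

**Definition 7.** A *view* of a $+$ gate $v$ is a pair $(I_A,g)$ such that $v\notin A$, the set $A\cup\{v\}$ is an antichain, $\deg g\le s$, and $g\equiv cf_v\pmod{I_A}$ for a scalar $c\ne0$.

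A *copy* of a node $v$ *modulo* a space $\Lambda$ of affine forms is a pair $(G,\lambda)$, with $\lambda$ a tuple of affine forms, such that
$$G(z)=c'F_v(\gamma z)\qquad\text{and}\qquad\gamma\lambda\equiv(\ell_j)_{j\text{ below }v}\pmod\Lambda$$
for some invertible matrix $\gamma$ and scalar $c'\neq0$. Here $G$ is presented as a read-once formula on the tree of $v$ with nonzero scalars on its wires. The one exception is that the quadratic products of each gate are replaced by a single nondegenerate quadratic form in their variables.

### 5.1 The Low Dimensional Reconstruction Algorithm

The procedure turns a view into a copy. Write $V$ for the zero set of the current ideal $I$ and $V^\circ$ for its smooth locus. In the procedure, differentials at $x\in V^\circ$ are restricted to the tangent space of $V$ at $x$.

Suppose a polynomial $q$ and its restricted differential vanish at $x$. Its *Hessian* $H_x(q)$ is its class in $\mathfrak m^2/\mathfrak m^3$, where $\mathfrak m$ is the maximal ideal of $x$ on $V$. This is a quadratic form on the tangent space, and it depends only on $q$ modulo $I$. To compute it, cancel the gradient of $q$ by a linear combination of generators of $I$, and restrict the quadratic Taylor term to the tangent space.

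**Algorithm LDR$(I,g,b)$.**

**LDR-1.** If $b=0$, return `Fail`. Replace $g$ by an element of least degree in $g+I$. Then replace $I$ by the ideal generated by $I[\deg g]$.

**LDR-2.** Compute the components of largest dimension of the closure of
$$\Sigma=\{x\in V^\circ:\ g(x)=0,\ dg(x)=0\}.$$
For each such component $Z$, compute its ideal $I_Z$ and a complement $M_Z$ of $I[1]$ in $I_Z[1]$. Put $Z^\circ=Z\cap V^\circ$.

**LDR-3.** For each $Z$ and each $2\le e\le s$, let $J$ be the ideal generated by $I$ and $I_Z[e-1]$. For $x\in Z^\circ$ put
$$N_x=\{q\in I_Z[e]/J[e]:\ dq(x)=dq'(x)\text{ for some }q'\in J\},$$
with scalars extended to $\overline{\mathbb F}$. For each one-dimensional space that occurs as some $N_x$, choose a generator $q$ over $\mathbb F$ and call LDR$(J,q,b-1)$. If two calls for the same $Z$ fail, return `Fail`.

**LDR-4.** Take any $Z$, and a point $x\in Z^\circ$ at which $H_x(g)$ has least rank. Find the quadratic form $Q$ in the elements of $M_Z$ with $H_x(Q)=H_x(g)$. Now, for every $Z$, call $x\in Z^\circ$ *simple* if $H_x(g-Q)$ has rank two. List, up to scalars, the forms in $M_Z$ whose differential divides $H_x(g-Q)$ at some simple point.

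**LDR-5.** For each copy $(G,\lambda)$ returned for $Z$ in LDR-3, put $\omega_x=\sum_j\partial_jG(\lambda(x))\,d\lambda_j$. Consider all simple points $x$ with $\omega_x\notin dM_Z$ at which $H_x(g-Q)$ has a linear factor $\alpha\in\omega_x+dM_Z$. Solve the equations
$$\sum_j\partial_jG(\lambda(x))\,d\mu_j=\alpha-\omega_x\tag{1}$$
for $\mu_j\in M_Z$, and replace $\lambda$ by $\lambda+\mu$.

**LDR-6.** Let $\mathcal L$ consist of the forms listed in LDR-4 and the polynomials $G(\lambda)$ from LDR-5. Keep only one of any two that are proportional modulo $I$.

- (a) Find the minimal sets $E\subseteq\mathcal L$ with $|E|\le k$ and $g-Q\in I+\langle E\rangle$. Put two members of $\mathcal L$ in the same class if no such set contains both.
- (b) For each class, let $\Pi$ be the product of its members, and let $E$ contain one member of every other class. Look for a scalar $\beta$ with $g-Q\equiv\beta\Pi$ modulo $I+\langle E\rangle$.
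- (c) If there is no such scalar for a class with product $\Pi_0$, solve $g-Q-\sum\beta\Pi\equiv\Pi_0q\pmod I$ for $q$ of degree at most $s-\deg\Pi_0$. The sum runs over the other classes. Call LDR$(I,q,b)$, and return `Fail` if this call fails.
- (d) Assemble the copies according to $Q+\sum\beta\Pi$, with the extra term $\Pi_0q$ in case (c), and return the result.

### 5.2 Algebraic Nondegeneracy conditions and correctness

Let $\bar f_a$ be the homogeneous part of $f_a$ of degree $\deg a$.

**Definition 8.** The tuple $\ell$ is *nondegenerate* if the following hold for every antichain $A$ with $|A|\le r$.

- **(N1)** The common zeros of the $\bar f_a$, $a\in A$, have dimension at most $r-|A|$. If $|A|<r$, those zeros at which the $d\bar f_a$ are dependent have dimension less than $r-|A|$.
- **(N2)** At every $x\in V_A$, the differentials $df_a(x)$ with $a\in A$ and $\nabla F_a(\ell(x))\ne0$ are linearly independent.

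The differentials omitted in (N2) are zero by the chain rule. We assume nondegeneracy throughout this subsection.

**Lemma 9.** *Let $A$ be an antichain with $|A|\le r-2$.*

1. *Every $q\in I_A$ can be written as $\sum q_af_a$ with $\deg(q_af_a)\le\deg q$. For $a\in A$, the polynomial $f_a$ is not congruent modulo $I_{A\setminus\{a\}}$ to zero or to any polynomial of degree less than $\deg a$.*
2. *The ideal $I_A$ is prime over $\overline{\mathbb F}$, the variety $V_A$ has dimension $r-|A|$, and $V_A^\circ$ is dense in it.*

*Proof.* (1) By (N1) the $\bar f_a$ form a regular sequence. Their syzygies are therefore generated by the relations $\bar f_a\bar f_{a'}-\bar f_{a'}\bar f_a=0$. If the top-degree terms in a representation of $q$ cancel, subtracting the corresponding relations among the $f_a$ lowers the degree of the representation. This proves the first claim. If the second claim failed, the first would put $\bar f_a$ in the ideal of the other leading forms, contradicting regularity.

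(2) Homogenize the $f_a$. By (N1), they define a complete intersection $Y\subseteq\mathbb P^r$ of dimension $r-|A|\ge2$ with no component at infinity. The same reasoning gives $\dim V_{A'}\le r-|A'|$ for every antichain with $|A'|\le r$.

By (N1), the singular points of $Y$ at infinity have codimension at least two in $Y$. At a point of $V_A\setminus V_A^\circ$, (N2) gives $\nabla F_a(\ell(x))=0$ for some $a\in A$. By Lemma 4, the point lies in some $V_{A'}$ where $A'$ replaces $a$ by three nodes below it. So these points also have codimension at least two.

Serre's criterion now shows that $Y$ is normal [Har77, II.8.23]. A projective complete intersection of positive dimension is connected. Hence $Y$ is integral. □

We will often use one consequence. If $w\notin A$ and $A\cup\{w\}$ is an antichain of size at most $r-2$, then $f_w$ can be cancelled modulo $I_A$, and it is nonzero at a general point of $V_A$.

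**Lemma 10. Independence of the leaf derivatives.** *Let $u$ be a $+$ gate, and let $A\cup\{u\}$ be an antichain with $|A|+2k(h+1)\le r-2$. We allow $u\in A$. Then the polynomials $(\partial_jF_u)(\ell)$, for the leaves $j$ below $u$, are linearly independent modulo $I_A$.*

*Proof.* Suppose that a nonzero vector $(c_j)$ gives a dependence. For a node $w$ put $D_w=\sum_jc_j(\partial_jF_w)(\ell)$, so that $\deg D_w<\deg w$. Call $w$ *active* if $c_j\ne0$ for some leaf $j$ of its subtree.

We walk down from $u$ through active nodes $w$. We maintain an antichain $A_w$ with $D_w\in I_{A_w}$, starting from $A_u=A$. On arriving at $w$, we discard from $A_w$ all nodes of degree at least $\deg w$, which Lemma 9(1) permits. After this, $w\notin A_w$ and $A_w\cup\{w\}$ is an antichain.

At a $+$ gate $w$, the product rule gives
$$D_w=\sum_{P}\ \sum_{w'\in P}D_{w'}\prod_{w''\in P\setminus\{w'\}}f_{w''},$$
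where $P$ runs over the products of $w$, viewed as sets of factors. Move to an active factor $w'$ of least rank.

- If $w'$ is the only active factor, put $A_{w'}=A_w$.
- Otherwise $\mathrm{rk}(w')<\mathrm{rk}(w)$. Form $A_{w'}$ by adding to $A_w$ the node $w'$ and two factors of each product not containing $w'$.

In both cases only the term of $w'$ can survive modulo $I_{A_{w'}}$. Cancelling the $f_{w''}$ gives $D_{w'}\in I_{A_{w'}}$.

It remains to check sizes. Nodes are added at no more than $\mathrm{rk}(T)$ gates. After discarding at a $+$ gate, the added nodes come from no more than $\mathrm{ov}(T)$ gates. So every antichain used has at most $|A|+2kh+2k$ elements, and Lemma 9 applies.

The walk ends at a leaf $j$ with $D_j=c_j\ne0$ lying in a proper ideal. This is a contradiction. □

**The Situation.** A call LDR$(I_A,g,b)$ is *admissible* if

- $(I_A,g)$ is a view of a $+$ gate $v$, say $g\equiv cf_v$;
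- $|A|\le2k(h+1)$; and
- $A$ consists of at most $2k$ factors of each of at most $\mathrm{rk}(T)-b$ gates strictly above $v$.

Fix an admissible call with $b\ge1$.

**Lemma 11. Correctness of steps LDR-1 and LDR-2.** *After LDR-1 the call is still admissible, $\Lambda_A$ is unchanged, and $|A|\le2kh$. The components found in LDR-2 are exactly the $V_{A\cup B}$, where $B$ is a selection of $v$.*

*Proof.* By Lemma 9(1), the new $g$ has degree $\deg v$. By the same lemma, the step deletes from $A$ exactly the nodes of larger degree, and $g-cf_v$ lies in the new ideal. No leaf is deleted. The remaining nodes come from at most $\min(\mathrm{rk}(T),\mathrm{ov}(T))\le h$ gates.

By (N2) for $A\cup\{v\}$, the set $\Sigma$ consists of the $x\in V_A^\circ$ at which $F_v$ and $\nabla F_v$ vanish at $\ell(x)$. It contains a dense subset of $V_{A\cup B}$ for each selection $B$. These varieties are irreducible of dimension $r-|A|-2k_v$. By Lemma 4, the rest of $\Sigma$ has smaller dimension. □

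From now on $A$ denotes the antichain after LDR-1. The antichains below add at most $k(2k+1)$ nodes to $A$, and one more when a factor is cancelled. Since $k\ge2$, we have
$$2kh+k(2k+1)+2k(h+1)\le r-2,$$
so Lemmas 9 and 10 apply where we use them.

Let $Z=V_{A\cup B}$ and $x\in Z^\circ$. For $w\in B$, let $\alpha_w$ be $df_w(x)$ restricted to the tangent space of $V_A$. By (N2),

$(\ast)$ *the nonzero $\alpha_w$ are linearly independent, and $\alpha_w\neq0$ whenever $w$ is a leaf.*

For a leaf $w\in B$, let $m_w\in M_Z$ be the form congruent to $\ell_w$ modulo $\Lambda_A$. These forms are a basis of $M_Z$, and $dm_w=\alpha_w$. In particular, $m\mapsto dm$ is injective on $M_Z$.

**Lemma 12. Correctness of step LDR-3.** *For $Z=V_{A\cup B}$, the step makes exactly one call for each $+$ gate $w\in B$, and no other call. This call is admissible and is made on a view of $w$. The leaves in its antichain span $\Lambda_{A\cup B}$.*

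*Proof.* By Lemma 9, $J$ is the ideal of the antichain $A\cup\{w\in B:\deg w<e\}$. The $f_w$ with $w\in B$ and $\deg w=e$ form a basis of $I_Z[e]/J[e]$. By $(\ast)$, the space $N_x$ is spanned by those basis elements with $\alpha_w=0$. So every line found is spanned by some $f_w$.

Conversely, given a $+$ gate $w\in B$, obtain $B'$ from $B$ by replacing $w$ with a selection of $w$. A general point of $V_{A\cup B'}$ lies in $Z^\circ$. At this point $\alpha_w=0$, while the other members of $B$ have nonzero differentials by Lemma 9(2). So the line of $f_w$ occurs. □

**Lemma 13. Correctness of step LDR-4.** *Modulo $\Lambda_A$, the form $Q$ is $c$ times the sum of the quadratic products of $v$. Up to scalars and modulo $\Lambda_A$, the listed forms are exactly the leaf factors of the other products.*

*Proof.* For a product $P$ of $v$, let $u,u'$ be its two factors in $B$, and let $R_P$ be the product of its remaining factors. At $x\in Z^\circ$ we have
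$$H_x(g)=c\sum_PR_P(x)\,\alpha_u\alpha_{u'}.\tag{2}$$
By $(\ast)$, the rank is twice the number of nonzero terms. The term of a quadratic product is never zero.

Any other product can be *silenced* by modifying $B$. If it has a third factor, add that factor to $B$. Otherwise one of its two factors is a $+$ gate, and we replace this gate by one of its selections.

Silence any set of non-quadratic products, and call the resulting antichain $B'$. It has at most $k(2k+1)$ elements. By Lemma 9, a general point of $V_{A\cup B'}$ lies in $Z^\circ$, and exactly the silenced terms of (2) vanish there.

Silencing all non-quadratic products shows that only the quadratic terms remain at a point of least rank. Hence $Q=c\sum m_um_{u'}$, summed over the quadratic products.

It follows that, on every $Z^\circ$, the form $H_x(g-Q)$ is the sum of the non-quadratic terms of (2). At a simple point it is a single such term. By $(\ast)$, a differential $dm$ with $m\in M_Z$ divides this term exactly when $m$ is a nonzero multiple of $m_w$ for a leaf $w\in\{u,u'\}$. Finally, every non-quadratic term occurs alone at some point, because we can silence all the others. □

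**Lemma 14. Correctness of step LDR-5.** *Let $(G,\lambda)$ be a copy of a $+$ gate $w\in B$ modulo $\Lambda_{A\cup B}$. Then (1) has a unique solution $\mu$, and $(G,\lambda+\mu)$ is a copy of $w$ modulo $\Lambda_A$.*

*Proof.* Let $c',\gamma$ be as in Definition 7, and put $\lambda^*=\gamma^{-1}(\ell_j)_{j\text{ below }w}$. Then $G(\lambda^*)=c'f_w$, and $\lambda^*=\lambda$ on $Z$. Let $\mu^*$ be the tuple in $M_Z$ congruent to $\lambda^*-\lambda$ modulo $\Lambda_A$. For $x\in Z^\circ$, the chain rule gives
$$c'\alpha_w=\omega_x+\sum_j\partial_jG(\lambda(x))\,d\mu_j^*.\tag{3}$$

Consider a point $x$ and a factor $\alpha$ used in (1). Since $\omega_x\notin dM_Z$, equation (3) gives $\alpha_w\ne0$. The factor $\alpha$ is a multiple of some $\alpha_u$ with $u\in B$, and $\alpha-c'\alpha_w\in dM_Z$. By $(\ast)$, this forces $\alpha=c'\alpha_w$. So $\mu^*$ satisfies all the equations (1).

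For uniqueness, obtain $B'$ by silencing every non-quadratic product except the one containing $w$. By (3), a general point of $V_{A\cup B'}$ is among the points used in (1).

Take the difference of two solutions and expand it in a basis of $M_Z$. Since $d$ is injective on $M_Z$, each coordinate gives a linear combination of the $(\partial_jG)(\lambda^*)$ that vanishes on $V_{A\cup B'}$. These polynomials arise from the $(\partial_jF_w)(\ell)$ by the invertible matrix $c'\gamma^{\mathsf T}$. By Lemmas 9(2) and 10, the difference is zero. □

**Lemma 15. Correctness of step LDR-6 and of the recursion.** *If $\mathrm{rk}(v)\le b$, an admissible call returns a copy $(G,\lambda)$ of $v$ modulo $\Lambda_A$ with $G(\lambda)\equiv g\pmod{I_A}$. Otherwise it returns* `Fail`.

*Proof.* We use induction on the subtree of $v$. The case $b=0$ is clear, because $\mathrm{rk}(v)\ge1$. Let $b\ge1$.

By Lemma 12 and induction, the calls in LDR-3 fail exactly for the factors of rank at least $b$. If there are two such factors, then $\mathrm{rk}(v)>b$. They lie in a common selection, so the algorithm correctly returns `Fail`.

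Otherwise, Lemmas 13 and 14 show that $\mathcal L$ represents all factors of the non-quadratic products, with at most one exception. Distinct factors are not proportional modulo $I_A$, by Lemma 9. Every non-quadratic product has a factor in $\mathcal L$.

*Part (a).* Identify members of $\mathcal L$ with nodes. If $E$ meets every non-quadratic product, then $g-Q\in I_{A\cup E}$. Suppose instead that $E$ misses such a product $P$. Enlarge $E$ to $E'$ by adding a factor of each other product that it misses. Modulo $I_{A\cup E'}$ we have $g-Q\equiv c\prod_{w\in P}f_w\not\equiv0$.

So the minimal sets are those with exactly one member in each non-quadratic product. The classes therefore correspond to these products.

*Part (b).* For the class of $P$, we have $g-Q\equiv c\prod_{w\in P}f_w$ modulo $I_{A\cup E}$. If no factor of $P$ is missing, then $\beta$ exists and is unique, and $\beta\Pi\equiv c\prod_{w\in P}f_w$ modulo $I_A$. If a factor $w$ is missing, no $\beta$ exists. Indeed, cancelling $\Pi$ would make $f_w$ congruent to a constant, contrary to Lemma 9(1).

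*Part (c).* A nonzero multiple of the missing $f_w$ solves the congruence. The solution is unique modulo the prime ideal $I_A$. So the call is an admissible call on a view of $w$. It succeeds exactly when $\mathrm{rk}(w)\le b$, which here is equivalent to $\mathrm{rk}(v)\le b$. If no factor is missing, then $\mathrm{rk}(v)\le b$ holds automatically.

*Part (d).* Each assembled product is congruent to $c$ times the true product. Hence $\beta$, if present, and the scalars $c'$ of its copies multiply to $c$. The form $Q=c\sum m_um_{u'}$ determines the span of the forms occurring in it, and we write $Q$ in any basis of this span. The result is a copy of $v$ with scalar $c$ and a block-diagonal matrix $\gamma$. □

### 5.3 Random formulas satisfy the nondegeneracy conditions

Let $\theta$ be the vector of the $s(r+1)$ coefficients of $\ell$.

**Lemma 16.** *There is a nonzero $\Gamma\in\mathbb Q[\theta]$ of degree $s^{O(r^3)}$ such that $\ell$ is nondegenerate whenever $\Gamma(\theta)\ne0$.*

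*Proof.* We first show that a generic $\theta$ is nondegenerate. Let $\bar\ell$ be the linear part of $\ell$. The map $(x,\theta)\mapsto\ell(x)$ is a submersion, and so is $(x,\theta)\mapsto\bar\ell(x)$ on $x\ne0$. Preimages under these maps therefore preserve codimension and smoothness.

Fix a locally closed subvariety of $y$-space. For generic $\theta$, its preimage in $x$-space has at least the same codimension. If the subvariety is smooth, the map is transversal to it, by generic smoothness [Har77, III.10.7].

For (N2), apply this to the set where $F_a=0$ and $\nabla F_a\ne0$ for all $a\in A$. This set is smooth of codimension $|A|$, because the $F_a$ use disjoint variables. Doing so for all antichains gives (N2).

For (N1), use the top-degree parts $\bar F_a$, noting that $\bar f_a=\bar F_a(\bar\ell)$. They are multilinear, hence squarefree, and they use disjoint variables. So their common zero set has codimension $|A|$, and their gradients are independent outside a subset of larger codimension. This gives (N1).

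We now express the conditions as the unsolvability of systems in $x$ and one more variable $z$.

- A failure of (N2) gives an antichain $A$, a leaf $j_a$ in the subtree of each $a\in A$, and a solution of the following system: all $f_a$ vanish, all maximal minors of their Jacobian vanish, and $z\prod_a(\partial_{j_a}F_a)(\ell)=1$.
- Condition (N1) says that certain cones have dimension at most some $t\ge0$. Choose $t$ rational linear forms which, for generic $\theta$, vanish together on the cone only at the origin. For each $i$, add these forms and $zx_i=1$ to the equations of the cone. For any $\theta$, the unsolvability of these $r$ systems implies the dimension bound.

There are $s^{O(r)}$ systems, each of degree $O(rs)$, and none is solvable for generic $\theta$. Multiply the polynomials that Lemma 6 provides for them. □

### 5.4 Putting everything together

**Theorem 17.** *Let $T$ be an $(s,k,h)$-shape and let $\ell$ be nondegenerate. From the coefficients of $F(\ell)$ one can compute, in time $s^{r^{O(1)}}$, a copy $(G,\lambda)$ of the root modulo $0$ with $G(\lambda)=F(\ell)$.*

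*Proof.* Run LDR$(0,F(\ell),b)$ for $b=1,2,\dots$. These calls are admissible for $b\le\mathrm{rk}(T)$. By Lemma 15, the first success occurs at $b=\mathrm{rk}(T)$ and gives the required copy.

**Cost of one call.** By Lemma 9(1), all our operations on ideals are linear algebra on polynomials of degree at most $s$. In particular, we can extract $|A|$ generators of $I_A$ degree by degree.

In LDR-2, apply Theorem 5 to $g$, these generators, and the maximal minors of their joint Jacobian. Discard the components that miss $V^\circ$. Steps LDR-3 and LDR-4 use point searches with $r^{O(1)}$ variables. For each $Z$ there are at most $2k$ lines to list, and each search excludes the lines already found. The system in LDR-5 is solved as in Section 4.

Each point is used only to extract data defined over $\mathbb F$, so field extensions do not accumulate. Apart from recursion, a call therefore costs $s^{r^{O(1)}}$.

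**Number of calls.** Let $\nu_a$ be the largest number of factors in a product of the gate $a$. A call at $a$ makes at most $\nu_a^{2k}$ calls for any one factor. We count the chains of calls that lead to a given gate.

Suppose $\mathrm{rk}(T)\le h$. A chain then contains at most $h$ calls from LDR-3. Choosing their positions and their selections gives $s^{O(kh)}$ chains.

Suppose $\mathrm{ov}(T)\le h$. To each $+$ gate $a$ on the path attach the interval $[(\deg a)/\nu_a,\ \deg a)\subseteq[1,s]$. Let a number $t$ lie in several of these intervals, and let $v$ be the lowest of the corresponding gates. Each of the others has a factor of degree at most $t<\deg v$. So $t$ lies in at most $h+1$ intervals. Integrating against $dt/t$ gives $\prod_a\nu_a\le s^{h+1}$, and again there are $s^{O(kh)}$ chains. □

## 6 The Formula Reconstruction algorithm

Let $f=F(L)$, where $L_j=a_{j0}+\langle a_j,X\rangle$ are the hidden leaves. Like [GKQ14], we follow the project and lift scheme of [Kal85, Shp07]. Here a single low dimensional reconstruction is enough.

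### 6.1 Projection

Put $m=\lfloor n/(r+1)\rfloor$, and fix $r+1$ disjoint blocks of $m$ coordinates. Let $\xi_0,\dots,\xi_r\in\mathbb F^n$ be supported on the respective blocks. Put $\pi(x)=\xi_0+\sum_{i\ge1}x_i\xi_i$ and $\ell=L\circ\pi$.

**Lemma 18.** *With probability at least $1-s^{O(r^3)}/|S|^m$ over $L$, the value $\Gamma(\theta)$ is a nonzero polynomial in the entries of the $\xi_i$.*

*Proof.* Treat those entries as indeterminates, and condition on the constants $a_{j0}$. The coordinates of $\theta$ are $a_{j0}+\langle a_j,\xi_0\rangle$ and $\langle a_j,\xi_i\rangle$ for $i\ge1$. They are independent, and each is uniform on a set of $|S|^m$ elements of $\mathbb F(\xi)$. Apply the DeMillo–Lipton–Schwartz–Zippel lemma over this field. □

For such $L$, drawing the entries of the $\xi_i$ from a large set of integers makes $\ell$ nondegenerate, except with negligible probability.

### 6.2 Lifting

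Let $(G,\lambda)$ be given by Theorem 17. Then $G(z)=F(\gamma z)$ and $\gamma\lambda=\ell$. Put $L^*=\gamma^{-1}L$, so that $G(L^*)=f$ and $L^*\circ\pi=\lambda$. For each $t\in[n]$, the chain rule gives
$$\frac{\partial f}{\partial X_t}\circ\pi=\sum_j\frac{\partial L_j^*}{\partial X_t}\cdot(\partial_jG)(\lambda).\tag{4}$$
By Lemma 10 with $A=\emptyset$, the polynomials $(\partial_jG)(\lambda)$ are linearly independent. So (4) determines the coefficient of $X_t$ in every $L^*_j$. The constant terms then follow from $L^*(\xi_0)=\lambda(0)$.

### 6.3 The overall algorithm

**AFR-1.** Choose $\pi$ at random. For each $t\in[n]$, interpolate $f(\pi(x)+ze_t)$ as a polynomial in $(x,z)$, where $e_t$ is the $t$-th unit vector.

**AFR-2.** Apply Theorem 17 to $f\circ\pi$, and then solve (4) for $L^*$.

**AFR-3.** Diagonalize each quadratic form in $G$. Split its terms in pairs, using square roots, into products of two linear forms. Push all scalars down to the leaves.

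**AFR-4.** Compare the result with $f$ at a random point. Return `Fail` if they differ, if the result has more than $s$ leaves, or if an earlier step broke down or exceeded its time bound.

*Proof of Theorem 1.* Step AFR-1 uses $n(s+1)^{r+1}$ queries, and it provides $f\circ\pi$ and the left sides of (4). By Lemmas 16 and 18, $\ell$ is nondegenerate with the stated probability. In that case, Theorem 17 and Section 6.2 give $G(L^*)=f$ within the stated time, and AFR-3 turns this into a formula of shape $T$. Step AFR-4 rejects wrong answers on all other inputs. □

## 7 Formulas of logarithmic depth with 0/1 coefficients

We now prove Theorem 2. Note that $s\le\kappa^\Delta$. Fix a prime $p\ge9\kappa^2$. All values in this section are taken modulo $p$, and constants may depend on $\kappa$.

Call a set $J$ of leaves *additive* if it is a single leaf, or a pair whose least common ancestor is a $+$ gate. Say that $y\in\mathbb F_p^s$ *exposes* $J$ if $\nabla F(y)$ has support $J$ and $y$ vanishes on $J$.

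**Lemma 19.**

1. *If $\nabla F(y)$ has support $\{j\}$, then $y_j=0$.*
2. *Every exposed pair is additive.*
3. *Every additive set is exposed by a $2^{-O(\Delta)}$ fraction of all $y$.*

*Proof.* Suppose a node or product has nonzero value at $y$. By induction, its subtree has a leaf $t$ such that $y_t\neq0$ and its derivative with respect to $y_t$ is nonzero. Now suppose a product $P$ is nonzero, and so is the derivative of $F$ with respect to $P$. Then each factor of $P$ contains a leaf $t$ with $y_t\ne0$ and $\partial_tF(y)\ne0$.

(1) If $y_j\ne0$, this applies to the parent of $j$ and gives a second leaf in the support.

(2) Suppose the least common ancestor of an exposed pair is a product $P$. The two nonzero partial derivatives force all factors of $P$, and the derivative of $F$ with respect to $P$, to be nonzero. So the support contains a leaf with $y_t\ne0$, a contradiction.

(3) Let $y$ be uniform. By induction, the value of each gate is uniform on $\mathbb F_p^*$ when conditioned on being nonzero. We claim that every node vanishes with probability between $1/(2p)$ and $3/p$.

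This holds for leaves. At a $+$ gate, all products vanish with probability at most $(3\kappa/p)^2\le1/p$. If they do not, their sum vanishes with probability at most $1/(p-1)$. This gives the upper bound. Next, all products are nonzero with probability at least $1-3\kappa^2/p\ge2/3$. In that case their sum vanishes with probability at least $(p-2)/(p-1)^2$. This gives the lower bound.

Mark the paths from the root to the additive set $J$. Each marked product has exactly one marked factor. Impose three requirements:

- the leaves in $J$ vanish;
- the unmarked factors of each marked product are nonzero;
- two specified factors vanish in each unmarked product of a marked $+$ gate.

These are $O(\Delta)$ events on disjoint subtrees, each of probability at least $1/(2p)$. When they all hold, every marked gate vanishes, and its gradient is supported exactly on the members of $J$ below it. □

**The algorithm.** Sample $2^{O(\Delta)}$ uniform points $x\in\mathbb F_p^n$. At each, compute $\nabla f(x)$ by interpolation over the integers followed by reduction modulo $p$.

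1. Whenever $\nabla f(x)$ is nonzero and is a multiple of a $0/1$ vector $a$, record the affine form with linear part $a$ that vanishes at $x$.
2. Join two recorded forms with linear parts $a,a'$ by an edge if, at some sample, both vanish and $\nabla f(x)=\alpha a+\beta a'$ with $\alpha\beta\ne0$.
3. Read off the tree. The leaf sets of the children of a $+$ gate are the components of the complement graph on its leaves. Those of a $\times$ gate are the components of the graph itself.

Step 3 is the classical way of recovering a read-once formula from the types of least common ancestors (cf. [AHK93]).

*Proof of Theorem 2.* Write $y=L(x)$, so that $\nabla f(x)=\sum_t\partial_tF(y)\,a_t$. The vectors $a_t$ are nonzero and distinct, except with probability $s^22^{-n}$.

**Nothing false is recorded.** Call $x$ *bad* if one of the following holds:

- (i) $\nabla F(y)$ has at least two nonzero entries, and $\nabla f(x)\in\{0,\mu\}^n$ for some $\mu$;
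- (ii) $\nabla f(x)=\alpha a_i+\beta a_j$ but $\nabla F(y)\ne\alpha e_i+\beta e_j$, for some $i,j,\alpha,\beta$.

Fix $x$. For (i), take a union bound over $\mu$, two indices $i,j$ in the support, and the values $y_i,y_j$. Fix all other leaves. This fixes $\nabla F(y)$. Each coordinate of $\partial_iF(y)a_i+\partial_jF(y)a_j$ takes at least three values, and at most two of them are allowed. So (i) has probability at most $s^2p^3(3/4)^n$.

For (ii), take a union bound over $i,j,\alpha,\beta$, an index $t$ at which the two vectors differ, and the value $y_t$. Once the other leaves are fixed, only one $a_t$ satisfies the equation. So (ii) has probability at most $s^3p^32^{-n}$.

By Markov's inequality, the bad points form a $2^{-\Omega(n)}$ fraction of $\mathbb F_p^n$, except for a $2^{O(\Delta)-\Omega(n)}$ fraction of the formulas. If no sample is bad, Lemma 19 shows that every recorded form is a leaf and every edge is an additive pair.

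**Everything true is recorded.** Let $x,x'$ be independent and uniform. The maps $a\mapsto(\langle a,x\rangle,\langle a,x'\rangle)$ form a universal hash family from $\{0,1\}^n$ to $\mathbb F_p^2$. By the leftover hash lemma [HILL99], the image of a uniform $a$ has statistical distance at most $p2^{-n/2}$ from uniform, on average over $x,x'$. The leaves are independent. Hence $(L(x),L(x'))$ is within $\eta=sp2^{-n/2}$ of uniform.

Fix an additive set $J$, and let $\varepsilon\ge2^{-O(\Delta)}$ be the fraction of $y$ that expose it. Let $\varphi$ be the fraction of $x$ for which $L(x)$ exposes $J$. Over the choice of $L$, we have $\mathbb E\varphi\ge\varepsilon-\eta$ and $\mathbb E\varphi^2\le\varepsilon^2+\eta$. Therefore
$$\mathbb E(\varphi-\varepsilon)^2\le3\eta\qquad\text{and}\qquad\Pr[\varphi<\varepsilon/2]\le12\eta/\varepsilon^2.$$

Take a union bound over the at most $s^2$ sets $J$. For all but a $2^{O(\Delta)-\Omega(n)}$ fraction of the formulas, $2^{O(\Delta)}$ samples expose every additive set with probability at least $0.95$.

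We may assume that $n$ is at least a large constant times $\Delta$, since otherwise the theorem is vacuous. Then, with probability at least $0.95$, no sample is bad. When both events occur, the algorithm finds exactly the leaves and the additive pairs, and hence the formula. □

## 8 Conclusion

Average-case reconstruction of formulas needs neither a complete binary tree nor linearly independent leaves. Three questions remain open.

1. Can $h$ be removed from the exponent in Theorem 1? Theorem 2 does this only for $0/1$ coefficients, bounded fanin and logarithmic depth.
2. Can the dependence on the addition fanin be made polynomial for arbitrary shapes?
3. Can leaves be allowed directly below addition gates when $n\ll s$? Such a gate has no critical points in the variables $y$, so Lemma 4 gives no information about it.
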